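# Square-Root Borrowing of Historical Controls: A Sequential Design and Lower Bounds for Simultaneous Inference in Many Gaussian Strata

Claude

*Autonomous unpublished manuscript*

**Summary.** Covariate-adaptive borrowing designs such as RADISH withhold concurrent controls where historical controls look compatible and return to equal allocation where they do not. We ask how much a design can gain if confidence intervals for all stratum-specific effects must keep simultaneous coverage under arbitrary conflict. Outcomes are Gaussian with known variances, there are $K$ strata of $n$ participants, and results are to first order as $K,n\to\infty$. We construct a design that borrows up to $\sqrt{n\,n_{\max}}$ historical controls per stratum, where $n_{\max}$ is the largest number of concurrent controls a stratum may receive. Suppose the historical data are worth at least $2n$ controls per stratum and $n_{\max}$ is at least both $n/4$ and the Neyman allocation. A matching lower bound then shows that no sequential design or analysis with this cap has a smaller maximal interval length under compatibility. With equal variances and no cap, our design matches an oracle that knows the sources are compatible, for every fixed ratio of historical to concurrent sample size. Its intervals are also never wider, to first order, than those of a concurrent-only trial. Returning to equal allocation is not enough for this gain. With equal variances and abundant historical data, squared length can fall to $1/4$ of its concurrent-only value without a cap, but only to $6-4\sqrt2\approx0.343$ when $n_{\max}=n/2$.

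**Key words:** Adaptive design; Historical borrowing; Historical–concurrent conflict; Minimax lower bound; Simultaneous confidence intervals.

## 1. Introduction

Historical controls can enter a trial through its analysis and through its allocation. Hobbs, Carlin, and Sargent (2013) adjusted the randomization ratio according to the amount of information borrowed, and Jin et al. (2023) let this adjustment depend on covariates. The RADISH design of Zhang et al. (2026) uses a local conflict score to tilt allocation toward treatment where the two sources agree. Where they disagree, it moves back to equal allocation. Its large-sample theory holds the historical sample fixed and requires borrowing to be negligible to first order. The theory therefore supports valid inference but does not say how much such a design could gain.

For a single treatment effect the limits are well studied. Strict Type I error control rules out power gains when a uniformly most powerful test exists (Kopp-Schneider, Calderazzo, and Wiesenfarth, 2020). Chen, Zhang, and Ye (2021) and Yao and Yin (2026) quantify the cost of not knowing the bias. Covariate-specific borrowing, however, is naturally aimed at covariate-specific effects. Borrowing methods have been proposed for subgroups (He et al., 2026) and for multiple comparisons (Menssen et al., 2026), and confidence balls with a biased auxiliary sample are studied in arXiv:2612.13856. For simultaneous intervals, Genovese and Wasserman (2008) showed that uniform coverage forces a width of order $\sqrt{\log K}$ at every parameter value. Their bound leaves room in the constant, which is what determines the sample size. To our knowledge, this constant has not been determined for trials that adapt their allocation to possibly biased historical data.

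We study this problem in a stratified Gaussian model, where strata play the role of the kernel neighborhoods of RADISH. The gain turns out to depend on how many controls a stratum *may* receive, even if almost no stratum receives that many. If the control fraction is capped at $c$, the historical mean can be given the weight of up to $n\sqrt c$ concurrent controls. We prove that the resulting interval length is optimal over all sequential designs and analyses in an explicit parameter range. With equal variances and no cap, the result covers every historical sample size ratio, and protection against arbitrary conflict costs nothing to first order. The lower bound also applies to the stratified RADISH allocation rule, whatever conflict score and final analysis are used with it.

Several ingredients are borrowed. Continuing to sample only the suspicious strata follows sequential thresholding (Malloy and Nowak, 2014), and our estimator is a limited translation rule (Efron and Morris, 1971). The lower bounds use the sparse detection boundary (Ingster, 1997; Donoho and Jin, 2004) and the exact recovery boundary (see Butucea et al., 2018). They also use alternatives about which the two arms are equally informative, as in Armstrong (2022).

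Section 2 presents the design and its guarantees. Section 3 gives the lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology: The Square-Root Borrowing Design

### 2.1 Notation and Overview

A trial enrolls $n$ participants in each of $K$ strata. Enrollment proceeds in $n$ rounds with one participant per stratum, and outcomes are available immediately. In stratum $k$, an outcome in arm $z$ has law $\mathcal N(\mu_{zk},\sigma_z^2)$, where $z=0$ denotes control and $z=1$ treatment. The targets are $\Delta_k=\mu_{1k}-\mu_{0k}$. Before enrollment we observe historical control means
$$
\theta_k\sim\mathcal N\{\mu_{0k}+b_k,\ \sigma_0^2/(rn)\}.
$$
The historical data thus have the precision of $rn$ concurrent controls, and $b_k$ is the conflict. All errors are independent and all means are unrestricted. The positive constants $\sigma_0,\sigma_1,r$ are known, and $\sigma_+=\sigma_0+\sigma_1$.

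A *design* is any nonanticipating, possibly randomized assignment rule. It may use data from all strata. It has *cap* $c\in(0,1]$ if it never assigns more than $cn$ participants of a stratum to control. A *procedure* is a design together with intervals $I_1,\dots,I_K$. For a fixed $\alpha\in(0,1)$, it is *honest* if
$$
\Pr(\Delta_k\in I_k\text{ for all }k)\ge1-\alpha
$$
for all means and all conflicts.

We let $K\to\infty$ and $n\to\infty$ at any relative rate, and put $\lambda=\sqrt{2\log K}$. A sequence of procedures *attains* $v$ if
$$
\Pr\Bigl(\max_k|I_k|\le2\lambda\sqrt{v/n}\Bigr)\to1 \tag{1}
$$
uniformly over parameters with $b_1=\dots=b_K=0$. Let $v^*(c)$ be the infimum of the values attained by honest procedures with cap $c$. For comparison, a concurrent-only trial with Neyman allocation and Bonferroni intervals attains every $v>\sigma_+^2$.

The design has three stages. Stage I fixes the amount to borrow. Stage II assigns further controls where conflict is suspected. Stage III forms the intervals.

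### 2.2 Stage I: Choice of the Borrowed Sample Size

For $q\ge0$ define
$$
p=p(q)=\frac{\sigma_0-q\sigma_1}{\sigma_+},\qquad S=\sqrt{1+q^2/r},\qquad v(q)=\sigma_+^2\,\frac{1+q^2/r}{(1+q)^2}. \tag{2}
$$
Suppose a stratum has $pn$ concurrent controls and $\theta_k$ is given the weight of $qn$ more, as with a fixed power prior (Ibrahim et al., 2015). The augmented arms are then in the Neyman ratio, and the estimated effect has variance $v(q)/n$.

The function $v$ decreases on $[0,r]$, and $p(q)\ge0$ requires $q\le\sigma_0/\sigma_1$. An oracle that knew all conflicts were zero would therefore use
$$
q_*=\min\{r,\sigma_0/\sigma_1\}.
$$
Our design takes a fixed $q$ with $0<q<\min\{1,\sigma_0/\sigma_1\}$, a margin $\epsilon>0$, and an integer $s\ge0$. The last is the number of conflicting strata to be tolerated.

### 2.3 Stage II: Sequential Allocation

Let $\bar Y_{0k}(t)$ be the mean of the first $tn$ control outcomes in stratum $k$. Define the conflict statistic and its variance by
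$$
D_k(t)=\frac{q\sqrt n}{\sigma_0S}\{\theta_k-\bar Y_{0k}(t)\},\qquad
\varsigma(t)^2=\frac{q^2/t+q^2/r}{S^2}.
$$
Up to sign, the mean of $D_k(t)$ is the bias of the Stage I estimator in units of its standard deviation. The variance of $D_k(t)$ equals one at $t=q^2$. Hence $q^2n$ concurrent controls suffice to check $qn$ borrowed controls, which is the origin of the square root.

If $q^2\le p$, use a single look $p_1=p$ and set $L=1$. Otherwise fix looks $p=p_1<\dots<p_L=q^2$ with
$$
p_j/p_{j-1}\le1+\epsilon(1-q^2). \tag{3}
$$
Every stratum starts with $p_1n$ controls. At look $j<L$, it continues to $p_{j+1}n$ controls if $|D_k(p_j)|>\lambda$. Otherwise, and always at look $L$, all its remaining participants receive treatment.

A stratum is *flagged at look $i$* if it reaches that look and $|D_k(p_i)|>\varsigma(p_i)\lambda$.

### 2.4 Stage III: Final Estimation and Inference

Let $\bar Y_{0k}$, $\bar Y_{1k}$, and $D_k$ be the final values in stratum $k$. Set
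$$
W_k=\frac q{p+q}\min\Bigl\{1,\frac\lambda{|D_k|}\Bigr\},\qquad
\widehat\Delta_k=\bar Y_{1k}-(1-W_k)\bar Y_{0k}-W_k\theta_k.
$$
If at most $s$ strata are flagged at look $L$, report
$$
I_k=\widehat\Delta_k\pm(1+\epsilon)\lambda\sqrt{v(q)/n}. \tag{4}
$$
Otherwise report the usual concurrent-only normal intervals at the realized arm sizes, each at level $1-\alpha/(2KL)$.

**Theorem 1 (Validity and length).** *Suppose $\log(1+s)=o(\log K)$. The procedure has cap $\max\{p,q^2\}$ and is honest for all sufficiently large $K$. Uniformly over parameters with at most $s$ nonzero conflicts, it reports (4) with probability tending to one, and its overall control fraction converges in probability to $p$.*

The proof shows that, whatever its conflict, a stratum is far more likely to be flagged than to be missed by (4). A small number of flags therefore certifies all $K$ intervals.

The fallback intervals can be wide when $p$ is small. With equal variances this can be avoided by the following *monitored version*. If $p_L>1/2$, include $1/2$ among the looks. Raise an alarm at the first look $i$ with $p_i\ge\min\{1/2,p_L\}$ at which more than $s$ strata are flagged.

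1. If there is no alarm, report (4).
2. After an alarm with $p_i\le1/2$, complete every stratum to equal allocation and report $\bar Y_{1k}-\bar Y_{0k}\pm2(1+\epsilon)\sigma\lambda/\sqrt n$.
3. After an alarm with $p_i>1/2$, assign all remaining participants to treatment and report $\widehat\Delta_k\pm2\sigma\lambda/\sqrt n$.

**Theorem 2 (No first-order loss under conflict).** *Suppose in addition that $\sigma_0=\sigma_1=\sigma$ and $q\le r$. For a sufficiently fine fixed set of looks, the monitored version satisfies the conclusions of Theorem 1, with cap $\max\{1/2,q^2\}$. For every data set, its half-widths are at most $2(1+\epsilon)\sigma\lambda/\sqrt n$.*

## 3. Lower Bounds

### 3.1 Designs with a Cap on Concurrent Controls

**Theorem 3 (Bounds for all sequential designs).**

*(a) For every $c$, $v^*(c)\ge v(q_*)$. This holds even if coverage is required only when all conflicts are zero.*

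*(b) If $r(3\sqrt c-1)\ge4c$, then $v^*(c)\ge v(\sqrt c)$.*

The condition in (b) holds whenever $r\ge2$ and $c\ge1/4$. Combining the two directions gives the main result.

**Corollary 1 (Square-root law).** *Let $q_c=\min\{r,\sigma_0/\sigma_1,\sqrt c\}$. Suppose $c>p(q_c)$, as is the case whenever $c\ge\sigma_0/\sigma_+$. Then*
$$
v^*(c)\le(\sigma_0+\sigma_1)^2\,\frac{1+q_c^2/r}{(1+q_c)^2},
$$
*with equality if $\sqrt c\ge q_*$ or $r(3\sqrt c-1)\ge4c$.*

Without a cap, the oracle value is thus approached for every $r$ when $\sigma_0\le\sigma_1$. When $\sigma_0>\sigma_1$ and $r\ge2$, it is out of reach: the optimum is $v(1)$, which corresponds to borrowing one control per trial participant.

### 3.2 Consequences for the RADISH Allocation Rule

With strata in place of kernel neighborhoods, RADISH assigns treatment with probability
$$
\frac{(RM_0)^2}{(RM_0)^2+M_1^2}, \tag{5}
$$
where $M_z$ is the current size of arm $z$ in the stratum and $R\ge1$ is an information ratio. A fair coin is used during burn-in and in an empty stratum. We allow $R$ to be any function of the historical and accrued data with values in $[1,\infty)$.

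**Corollary 2.** *Let $\sigma_0=\sigma_1=\sigma$, and suppose an honest procedure attains $v$.*

*(a) If it allocates by (5), $r\ge2$, and $n/\log K\to\infty$, then*
$$
v\ge(24-16\sqrt2)\Bigl(1+\frac1{2r}\Bigr)\sigma^2.
$$

*(b) If it assigns the same fixed fraction $t\in(0,1)$ of every stratum to control, then $v\ge27\sigma^2/16$, whatever the values of $t$ and $r$.*

The bound in (a) equals $v^*(1/2)$. It exceeds the uncapped optimum $(1+1/r)\sigma^2$ by 14% at $r=2$ and by 37% as $r\to\infty$. Closing this gap requires that some strata receive more controls than treated participants, and no choice of $R\ge1$ targets such an allocation. Part (b) shows that a common fixed allocation cannot close it either.

**Table 1.** Optimal constants for $\sigma_0=\sigma_1=1$, from Theorem 3 and Corollary 1. The concurrent-only value is 4. Control fractions are the limits $p(q_c)$ for the design of Section 2.

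| $r$ | $v^*(1/2)$ | Control fraction, $c=1/2$ | $v^*(1)$, equal to the oracle value | Control fraction, $c=1$ |
|---|---|---|---|---|
| $1/2$ | 2.667 | 0.250 | 2.667 | 0.250 |
| $1$ | between 2 and 2.059 | 0.146 | 2 | 0 |
| $2$ | 1.716 | 0.146 | 1.5 | 0 |
| $4$ | 1.544 | 0.146 | 1.25 | 0 |
| $\to\infty$ | 1.373 | 0.146 | 1 | 0 |

### 3.3 Partial Compatibility

Our procedure abandons the short intervals in every stratum when too many strata are flagged. One might hope to keep them in the compatible strata. The next result shows that some dependence across strata is unavoidable.

**Theorem 4 (Conflict elsewhere limits local borrowing).**

*(a) Let $0<\beta\le1$. Suppose an honest procedure satisfies (1), with the maximum restricted to strata having $b_k=0$, uniformly over parameters with at most $K^\beta$ nonzero conflicts. Then $v\ge(1+\sqrt\beta)^2\sigma_+^2/4$.*

*(b) Suppose the assignments and interval of each stratum depend only on its own data and its own independent randomization. If the procedure is honest and attains $v$, then $v\ge\sigma_+^2$.*

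Zhang et al. (2026) added a trial-wide conflict score to RADISH on numerical grounds. By part (b), a trial-wide check of some kind is necessary for any first-order gain in simultaneous inference.

## 4. Discussion

For simultaneous inference over many strata, sequential allocation can make historical controls useful without any assumption on their bias. Under compatibility, a vanishing fraction of strata receives extra controls. The possibility of assigning them is what permits borrowing in all the other strata.

The value $v^*(c)$ is not determined outside the ranges in Corollary 1. For equal variances and $c=1/2$, the open range is approximately $0.707<r<1.784$.

The results concern stratum-specific effects and give no gain for the average effect. They are first-order limits on the scale $\sqrt{\log K}$, and our sufficient value of $K$ can be very large. We make no claim for trials with a few subgroups. The design also assigns long runs to one arm, so it relies on the absence of time trends and selection bias. Unknown variances, delayed outcomes, and overlapping kernel neighborhoods remain to be treated.

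# Supplementary Material

## Section S1. Overview

Section S2 proves Theorems 1 and 2, and Section S3 proves the results of Section 3.

We generate the outcomes of each arm and stratum in advance as an independent list, which the design reads in order. This leaves the law of the trial unchanged. Looks are rounded down to multiples of $1/n$. Rounding changes variances by factors $1+o(1)$, which the strict inequalities below absorb, so we suppress it.

Write $\bar\Phi=1-\Phi$. For $y,z\ge0$ we use
$$
2\bar\Phi(z)\le e^{-z^2/2},\qquad \bar\Phi(y+z)\le e^{-z^2/2}\,\bar\Phi(y).
$$

## Section S2. Proofs for the Design

### S2.1 Comparing Noncoverage with Flags

**Lemma S1.** *Let the pairs of events $(E^k,F^k)$, $k\le K$, be independent across $k$, with $\Pr(E^k)\le\rho\Pr(F^k)$. Let $G$ count the $F^k$ that occur. Then $\Pr(\bigcup_kE^k,\ G\le s)\le\rho(s+1)$.*

*Proof.* Let $G_{-k}$ be the count omitting stratum $k$. By independence, the probability is at most
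$$
\sum_k\Pr(E^k)\Pr(G_{-k}\le s)\le\rho\sum_k\Pr(F^k,\ G_{-k}\le s)=\rho\,\mathbb E[G\,\mathbf 1\{G\le s+1\}]\le\rho(s+1).\qquad\square
$$

Now fix a stratum and drop $k$. Let $e_0(t)$ be the error in the mean of the first $tn$ controls, multiplied by $\sqrt n/\sigma_0$. Let $e_1(t)$ be the error in the mean of the first $(1-t)n$ treated outcomes, multiplied by $\sqrt n/\sigma_1$. Let $e_H=\sqrt n(\theta-\mathbb E\theta)/\sigma_0$. These errors are independent, with variances $1/t$, $1/(1-t)$, and $1/r$. Define
$$
\xi(t)=\frac{(1-p)e_1(t)-p\,e_0(t)-q\,e_H}S,\qquad
\zeta(t)=\frac{q\{e_H-e_0(t)\}}S,\qquad T(t)=\xi(t)+\zeta(t).
$$
Then $D(t)=x+\zeta(t)$, where $x=q\sqrt n\,b/(\sigma_0S)$.

By (2), $1-p=\sigma_1(1+q)/\sigma_+$ and $p+q=\sigma_0(1+q)/\sigma_+$. Hence, for a stratum with final control fraction $t$,
$$
\frac{\bar Y_1-\bar Y_0-\Delta}{\sqrt{v(q)/n}}=T(t),\qquad
\frac{\widehat\Delta-\Delta}{\sqrt{v(q)/n}}=T(t)-[D(t)],
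$$
where $[\,\cdot\,]$ denotes truncation to $[-\lambda,\lambda]$.

Reaching a look and being flagged always refer to the rule of Section 2.3 applied to the stratum's own lists, without regard to alarms. These events are therefore independent across strata. Let $F_i$ be the event of a flag at look $i$.

**Lemma S2.** $\Pr(F_i)\ge2^{1-L}\,\bar\Phi\{\lambda-|x|/\varsigma(p_i)\}$.

*Proof.* By symmetry take $x\ge0$. Since $\mathrm{Cov}\{D(t),D(t')\}=\varsigma(\max\{t,t'\})^2$, the differences $D(p_j)-D(p_{j+1})$ for $j<i$ are independent, centered, and independent of $D(p_i)$. Suppose they are all nonnegative and $D(p_i)>\varsigma(p_i)\lambda$. If $i>1$, then $p_i\le q^2$ and $\varsigma(p_i)\ge1$, so the stratum continues at every earlier look. Thus $F_i$ occurs. $\square$

For $h>1$, let $E_j$ be the event that the stratum reaches look $j$ and $|T(p_j)-[D(p_j)]|>h\lambda$. Define
$$
E_j'=E_j\cap\{|\xi(p_j)|>h\lambda-|x|\},\qquad
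E_j''=E_j\cap\{|T(p_j)|>(h+1)\lambda,\ |D(p_j)|>\lambda\}.
$$
Then $E_j=E_j'\cup E_j''$. Indeed, $T-D=\xi-x$, which settles the case $|D|\le\lambda$. If $D>\lambda$, then either $T>(h+1)\lambda$ or $T-D<T-\lambda<-h\lambda$. The case $D<-\lambda$ is symmetric.

Write $E\prec F$ if there are constants $C,\eta>0$ such that $\Pr(E)\le CK^{-\eta}\Pr(F)$ for all large $K$ and all values of the means. Put $\kappa_1=1$ and $\kappa_j=p_j/p_{j-1}$ for $j>1$. For $\psi\in[0,1]$ define
$$
\nu(\psi,t)^2=\frac1{S^2}\left[\frac{\psi^2(1-p)^2}{1-t}+\frac{\{\psi p+(1-\psi)q\}^2}t+\frac{q^2}r\right]. \tag{S1}
$$

**Lemma S3.** *Let $g=1+\psi(h-1)$.*

*(a) If $g>\max\{\sqrt{\kappa_j}\,\nu(\psi,p_j),\varsigma(p_i)\}$, with $\psi=1$ when $j=1$, then $E_j'\prec F_i$.*

*(b) If $\psi\le1/2$ and $g>\max\{\nu(\psi,p_j),\varsigma(p_i)\}$, then $E_j''\prec F_i$.*

*Proof.* Suppose first that $|x|\ge\varsigma(p_i)\lambda$. Then $\Pr(F_i)\ge2^{-L}$ by Lemma S2. Also, $E_j$ implies $|T(p_j)|>(h-1)\lambda$, which has probability at most $K^{-\eta}$ for some $\eta>0$. Both claims follow in this case.

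Now let $y=\lambda-|x|/\varsigma(p_i)>0$. For $j>1$, reaching look $j$ implies $|\zeta(p_{j-1})|>\lambda-|x|$. So on $E_j'$,
$$
\psi|\xi(p_j)|+(1-\psi)|\zeta(p_{j-1})|>g\lambda-|x|, \tag{S2}
$$
where the second term is absent if $j=1$.

Consider the four variables $\pm\psi\xi(p_j)\pm(1-\psi)\zeta(p_{j-1})$. Their treated, control, and historical parts are independent. Bounding the standard deviation of each part by the triangle inequality shows that each variable has variance at most $\kappa_j\nu(\psi,p_j)^2$. Let $\bar\nu$ be the maximum in (a). Then
$$
\Pr(E_j')\le4\bar\Phi\Bigl(\frac{g\lambda-|x|}{\bar\nu}\Bigr)
\le4\bar\Phi\{y+(g/\bar\nu-1)\lambda\}
\le4K^{-(g/\bar\nu-1)^2}\,\bar\Phi(y).
$$
Lemma S2 gives (a).

On $E_j''$, with all variables evaluated at $p_j$,
$$
\psi|\xi|+(1-\psi)|\zeta|\ge\psi|T|+(1-2\psi)|\zeta|
>\psi(h+1)\lambda+(1-2\psi)(\lambda-|x|)\ge g\lambda-|x|.
$$
This is (S2) with $p_j$ in place of $p_{j-1}$, and the same argument gives (b). $\square$

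### S2.2 Proof of Theorem 1

Take $h=1+\epsilon$. A stratum that stops at look $j<L$ has $|D(p_j)|\le\lambda$. Hence (4) can miss its target only on $E_1'\cup\dots\cup E_L'\cup E_L''$.

Let $\psi_j=(1-p_j)/(1-p)$. Since $q<1$,
$$
\psi_jp+(1-\psi_j)q\le1-\psi_j(1-p)=p_j.
$$
Substituting in (S1) gives the key bound
$$
\nu(\psi_j,p_j)^2\le S^{-2}\{(1-p_j)+p_j+q^2/r\}=1.
$$
We also have $\varsigma(p_L)\le1$ and $\psi_1=1$. For $j>1$, $\psi_j\ge1-q^2$, so (3) gives $\sqrt{\kappa_j}<1+\epsilon\psi_j$. Lemma S3(a) therefore yields $E_j'\prec F_L$ for every $j$.

The function $\nu(\cdot,p_L)^2$ is convex, and $\nu(0,p_L)=\varsigma(p_L)\le1$. Hence $\nu(\psi,p_L)\le1$ at $\psi=\min\{\psi_L,1/2\}>0$. Lemma S3(b) yields $E_L''\prec F_L$.

By Lemma S1, the probability that (4) is reported and misses some target is at most $C(s+1)K^{-\eta}$. This tends to zero uniformly over all parameters. A union bound over the $K$ strata and $L$ possible allocations shows that the fallback intervals miss with probability at most $\alpha/2$. This proves honesty for large $K$. The cap is $p_L=\max\{p,q^2\}$.

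Finally, suppose at most $s$ conflicts are nonzero. The probability that any compatible stratum is flagged at any look is at most $2KL\bar\Phi(\lambda)\to0$. So (4) is reported with probability tending to one. The expected fraction of strata that continue beyond the first look is at most $s/K+2\bar\Phi\{\lambda/\varsigma(p)\}\to0$, which gives the limiting control fraction. $\square$

### S2.3 Proof of Theorem 2

Take $\sigma=1$. Then $p=(1-q)/2$ and $\sqrt{v(q)}=2S/(1+q)$. Since $q\le r$, we have $1\le S\le1+q/2$, and hence $1\le\sqrt{v(q)}<2$. This gives the bound on the half-widths. Section S2.2 covers the behavior under at most $s$ conflicts and the coverage when there is no alarm.

At an alarm with $p_i\le1/2$, neither arm of any stratum has more than $n/2$ participants, so equal allocation can be completed. The resulting intervals use the first $n/2$ entries of each list. They miss with probability at most $2K\bar\Phi\{(1+\epsilon)\lambda\}\to0$.

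It remains to treat an alarm at a look $l$ with $p_l>1/2$, in which case $p_L=q^2$. The reported intervals correspond to $h=(1+q)/S>1$. Let $p_{j_0}=1/2$ and $i(j)=\max\{j_0,j-1\}$. If some stratum ends at look $j\le l$, then $j_0\le i(j)<l$, so at most $s$ strata were flagged at look $i(j)$. By Lemma S1 and a union bound over $j$, it suffices to show that the noncoverage events at look $j$ are $\prec F_{i(j)}$.

*Case $p_j\le1/2$.* The stratum stopped before the alarm, so only $E_j'$ is relevant. Take $\psi=1$, so that $S^2g^2=(1+q)^2$. Using $p\le p_j\le1/2$ and $q^2/r\le q$,
$$
S^2\nu(1,p_j)^2\le\tfrac12(1+q)^2+\tfrac12(1+q)<(1+q)^2,\qquad
S^2\varsigma(1/2)^2\le2q^2+q<(1+q)^2.
$$
Lemma S3(a) applies when all $\kappa_j$ are close enough to one.

*Case $t=p_j>1/2$.* Take $\psi=2(1-t)$, so that $\psi\ge2(1-q^2)>0$. Then
$$
S^2g^2\ge S^2+2\psi S(1+q-S)\ge S^2+\psi q.
$$
Because $t=\psi/2+(1-\psi)$, the Cauchy–Schwarz inequality bounds the middle term in the bracket of (S1) by $2\psi p^2+(1-\psi)q^2$. The first term equals $2\psi(1-p)^2$, and $2p^2+2(1-p)^2=1+q^2$. Therefore
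$$
S^2\nu(\psi,t)^2\le\psi+q^2+q^2/r\le S^2+\psi q^2.
$$
Since $1/t\le1+\psi$, we also have $S^2\varsigma(t)^2\le S^2+\psi q^2$. Moreover, $\varsigma(p_{j-1})^2\le\kappa_j\varsigma(t)^2$. The margin $\psi(q-q^2)$ is bounded away from zero, so Lemma S3(a) gives $E_j'\prec F_{j-1}$ for sufficiently fine looks.

If $t\ge3/4$, then $\psi\le1/2$, and Lemma S3(b) gives $E_j''\prec F_{j-1}$. If $t<3/4$, then $E_j''$ implies
$$
\sqrt n\,|\bar Y_1-\bar Y_0-\Delta|>\{2+\sqrt{v(q)}\}\lambda\ge3\lambda.
$$
The variable $\sqrt n(\bar Y_1-\bar Y_0-\Delta)$ at allocation $t$ has variance $1/\{t(1-t)\}\le16/3$, so $\Pr(E_j'')\le K^{-27/16}$. By Lemma S2, $\Pr(F_{j-1})\ge K^{-1-o(1)}$. Hence $E_j''\prec F_{j-1}$ in this case too. $\square$

## Section S3. Proofs of the Lower Bounds

### S3.1 A General Bound

Fix $0\le a\le c\le1$. Consider designs that assign between $an$ and $cn$ participants of every stratum to control. We treat $an$ and $cn$ as integers, since rounding them inward can only decrease the distances used below.

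A vector $m=(m_0,m_1,m_H)$ represents the means
$$
(\mu_0,\ \mu_1,\ \mathbb E\theta)=\frac\lambda{\sqrt n}(\sigma_0m_0,\ \sigma_1m_1,\ \sigma_0m_H).
$$
It is compatible if $m_H=m_0$. Its treatment effect is $\lambda\,d(m)/\sqrt n$, where $d(m)=\sigma_1m_1-\sigma_0m_0$. Put
$$
\|m\|^2=am_0^2+(1-c)m_1^2+(c-a)\max\{m_0^2,m_1^2\}+rm_H^2.
$$

Given $\gamma\in(0,1]$ and a compatible vector $m^*$, let $\Pi$ be the prior that assigns types to strata independently:

- type $0$, with vector $0$, has probability $1/2$;
- type $1$, with vector $m$, has probability $K^{\gamma-1}/4$;
- type $*$, with vector $m^*$, has the remaining probability.

**Lemma S4.** *Suppose $\|m\|<1+\sqrt\gamma$. Under $\Pi$, for any design and any classification rule, the probability of correctly classifying all strata of types $0$ and $1$ tends to zero. This holds even if the strata of type $*$ are revealed.*

*Proof.* We first remove the adaptivity. Let $m_{\max}=\max\{|m_0|,|m_1|\}$. For a stratum of type $\ell\in\{0,1\}$, supply its historical mean, $an$ control outcomes, $(1-c)n$ treated outcomes, and $(c-a)n$ spare variables with law $\mathcal N(\ell\lambda m_{\max}/\sqrt n,1)$.

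A spare variable can be converted into an outcome of either arm $z$ without knowing $\ell$. Multiply it by $m_z/m_{\max}$, add independent normal noise to restore unit variance, and multiply by $\sigma_z$. Run the design using the supplied outcomes first and converted spare variables afterward. It needs exactly $(c-a)n$ spare variables in each stratum. Strata of type $*$ can be simulated directly.

The supplied variables have a sufficient statistic $X\sim\mathcal N(\ell\lambda\|m\|,1)$. It is therefore enough to consider one such observation per stratum. By independence, the best rule classifies each stratum separately. Its success probability is $(1-\varrho_K)^K$, where, with $\varphi$ the standard normal density,
$$
\varrho_K=\int\min\Bigl\{\tfrac12\varphi(y),\ \tfrac14K^{\gamma-1}\varphi(y-\lambda\|m\|)\Bigr\}\,dy.
$$
Let $t=\|m\|/(1+\sqrt\gamma)<1$. Integrating over $[t\lambda,t\lambda+1]$ gives $K\varrho_K\ge K^{\gamma(1-t^2)-o(1)}\to\infty$. $\square$

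The next lemma is part of the detection boundary of Ingster (1997) and Donoho and Jin (2004). We include its short proof.

**Lemma S5.** *Let $1/2\le u<1$, $\gamma<(1-u)^2$, and $0\le\pi\le K^{\gamma-1}$. The total variation distance between $\mathcal N(0,1)^{\otimes K}$ and $\{(1-\pi)\mathcal N(0,1)+\pi\mathcal N(u\lambda,1)\}^{\otimes K}$ tends to zero.*

*Proof.* Condition the component $\mathcal N(u\lambda,1)$ on $(-\infty,\lambda]$. This changes the product law by at most $K\pi\bar\Phi\{(1-u)\lambda\}\le K^{\gamma-(1-u)^2}\to0$. The chi-squared divergence of the modified mixture from $\mathcal N(0,1)$ is at most
$$
4\pi^2e^{u^2\lambda^2}\bar\Phi\{(2u-1)\lambda\}\le4K^{-1+2\gamma-2(1-u)^2}=o(1/K).
$$
The divergence between the products therefore tends to zero. $\square$

**Proposition S1.** *Suppose an honest procedure with such a design attains $v$. Then $2\sqrt v\ge d(m)$ for every $m$ satisfying either*

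*(i) $m_H=m_0$ and $\|m\|\le2$; or*

*(ii) for some $u\in[1/2,1)$,*
$$
\sqrt{\frac{cr}{c+r}}\;|m_H-m_0|\le u\qquad\text{and}\qquad\|m\|\le2-u.
$$
*In case (i), coverage is needed only under zero conflict.*

*Proof.* Suppose $d(m)>2\sqrt v$. After shrinking $m$ slightly, we may assume that the bound on $\|m\|$ is strict. In case (i) take $\gamma=1$. In case (ii) choose $0<\gamma<(1-u)^2$ with $\|m\|<1+\sqrt\gamma$. In both cases set
$$
m^*=(\bar m,m_1,\bar m),\qquad \bar m=\frac{cm_0+rm_H}{c+r}.
$$
Let $A$ be the event in (1). We claim that $\Pr_\Pi(A)\to1$. In case (i) this is immediate, because all three types are compatible.

In case (ii), let $\Pi_0$ be the prior obtained by replacing type $1$ with type $*$. Then $\Pr_{\Pi_0}(A)\to1$. Because of the cap, the procedure is a randomized function of the historical mean, the first $cn$ control outcomes, and the first $n$ treated outcomes of each stratum. After standardization, the means of these variables under $m$ and $m^*$ are at Euclidean distance
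$$
\lambda\{c(m_0-\bar m)^2+r(m_H-\bar m)^2\}^{1/2}=\lambda\sqrt{\frac{cr}{c+r}}\;|m_H-m_0|\le u\lambda.
$$
Condition on the set of type $0$ strata, which has the same law under both priors. The variables of any other stratum can be generated, by one Markov kernel, from an observation that is $\mathcal N(0,1)$ for type $*$ and $\mathcal N(u\lambda,1)$ for type $1$. Lemma S5 with $\pi=K^{\gamma-1}/2$ gives $|\Pr_\Pi(A)-\Pr_{\Pi_0}(A)|\to0$, proving the claim.

Now declare stratum $k$ to be of type $0$ if $0\in I_k$ and $|I_k|\le2\lambda\sqrt{v/n}$, and of type $1$ otherwise. When $A$ occurs and all intervals cover, this rule is correct on every stratum of types $0$ and $1$, because $d(m)>2\sqrt v$. It thus succeeds with probability at least $1-\alpha-o(1)$, contradicting Lemma S4. $\square$

### S3.2 Proofs of Theorem 3 and Corollary 1

Apply Proposition S1 with $a=0$.

For part (a), put $q=q_*$ and $m=(2/S)(-q/r,\,1,\,-q/r)$. Since $q\le r$, we have $\|m\|=2$. Also
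$$
d(m)=2(\sigma_1+\sigma_0q/r)/S=2\sqrt{v(q)},
$$
as one checks separately for $q=r$ and $q=\sigma_0/\sigma_1$. Case (i) gives the bound.

For part (b), put $q=\sqrt c$ and
$$
m=\frac{2S}{1+q}(-1,\ 1,\ -q/r),\qquad u=\frac{2q(1-q/r)}{1+q}.
$$
The hypothesis is equivalent to $u\ge1/2$, and $u<1$ because $q\le1$. Since $cr/(c+r)=q^2/S^2$, the first condition in (ii) holds with equality. Moreover,
$$
\|m\|=\frac{2S^2}{1+q}=2-u,\qquad d(m)=\frac{2\sigma_+S}{1+q}=2\sqrt{v(q)}.
$$
This proves Theorem 3.

For Corollary 1, apply Theorem 1 with $q\uparrow q_c$ and $\epsilon\downarrow0$. The assumption $c>p(q_c)$ ensures that $\max\{p(q),q^2\}\le c$ for $q$ near $q_c$. For the finitely many $K$ not covered by Theorem 1, always report the fallback intervals. The cases of equality follow from Theorem 3. $\square$

### S3.3 Proof of Corollary 2

(a) Within a stratum, code control as $+1$ and treatment as $-1$. Under (5), the next assignment has nonpositive conditional mean whenever the running sum is nonnegative. If the final sum exceeds $2\delta n$, then the conditionally centered increments after its last zero also sum to more than $2\delta n$. Apply the Azuma–Hoeffding inequality with a union bound over starting times and strata. The probability that some stratum has control fraction above $1/2+\delta$ is then at most $Kne^{-2\delta^2n}$. This tends to zero uniformly over all parameters.

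Enforcing the cap $c=1/2+\delta$ thus changes the procedure with probability $o(1)$. The capped procedure attains $v$ and, for large $K$, is honest with $(1+\alpha)/2$ in place of $\alpha$. Theorem 3(b) gives $v\ge v(\sqrt{1/2+\delta})$. Let $\delta\downarrow0$ and use $4/(1+2^{-1/2})^2=24-16\sqrt2$.

(b) Apply case (ii) of Proposition S1 with $a=c=t$, $u=1/2$, and
$$
m=\Bigl(-\frac1{2\sqrt t},\ \sqrt{\frac2{1-t}},\ 0\Bigr).
$$
Here $\|m\|=3/2$ and $tr/(t+r)\le t$, so both conditions hold. The function $d(m)/\sigma=1/(2\sqrt t)+\sqrt{2/(1-t)}$ is convex in $t$, with minimum $3\sqrt3/2$ at $t=1/3$. Hence $v\ge27\sigma^2/16$. $\square$

### S3.4 Proof of Theorem 4

(a) Suppose the bound fails, and choose $y<1+\sqrt\beta$ with $\sigma_+y>2\sqrt v$. Use the prior $\Pi$ with $a=0$, $c=1$, $\gamma=\beta$, $m=(-y,y,0)$, and $m^*=0$. Then $\|m\|=y$ and $d(m)=\sigma_+y$.

With probability tending to one, at most $K^\beta$ strata have type $1$, and all strata of type $0$ have intervals no longer than $2\lambda\sqrt{v/n}$. An interval that covers the effect of a type $1$ stratum cannot both contain zero and be this short. The classification rule in the proof of Proposition S1 therefore succeeds with probability at least $1-\alpha-o(1)$. This contradicts Lemma S4.

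(b) The joint law of the intervals in the compatible strata does not depend on the parameters of the other strata. Hence (1) implies the hypothesis of part (a) with $\beta=1$. $\square$
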